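# Long Range Frustration in a Random Field Separates Easy from NP-hard Spin Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou proposed that long range frustration among unfrozen spins makes ground states hard to find. We prove one form of this proposal and show a limit to it. Fix a finite set of integer-valued interactions between finite-state spins, with hard constraints allowed. Permit arbitrary graphs and integer local fields, and add a Poisson random field of density $\lambda\le1$. For large $\lambda N$, the supremum of the mean fraction of frustrated pairs among $N$ spins is zero, of order $(\lambda N)^{-1/2}$, or of order one. In the first two cases ground states can be found in polynomial time. The third case is NP-hard, and it occurs exactly when the interactions can simulate an edge of the vertex cover problem. Frustration does not force exponential running time on individual systems: for fixed $\lambda$ and $\epsilon>0$, order-one frustration occurs in bounded-degree systems solvable in time $\exp(O(N^\epsilon))$.

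---

A disordered spin system with discrete energies usually has many ground states. Some spins keep one value in all of them, and the others are unfrozen. The zero temperature cavity method treats a few randomly chosen unfrozen spins of a macroscopic state as free to take every combination of their values [1]. Zhou called the failure of this assumption *long range frustration* and built a mean field theory of it for minimum vertex cover [2]. That theory has since been developed further [3,4].

Ref. [2] closes with a broader suggestion: computational difficulty comes from long range frustration, and not from the number of macroscopic states. Proposals that tie hardness to a physical property often have counterexamples [5], and this one needs care too. An Ising ferromagnet in zero field is trivial to solve, although no two of its spins can point in opposite directions in a ground state. That frustration is fragile, however, since a weak random field selects one magnetization. We therefore ask which interactions can sustain long range frustration in a random field.

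Two lines of rigorous work bear on this question. The random field Ising ferromagnet has no spin glass phase [6,7]. In computer science, every finite set of interactions, taken together with all local fields, is known to be either polynomially solvable or NP-hard [8,9]. Constraints have also been studied through the connectivity of their solutions [10], correlation decay under operations that combine solutions [11], and the stability of algorithms [12]. To our knowledge, no classification by ground-state frustration has been given.

Here we show that frustration survives a random field precisely on the NP-hard side of the known boundary, and we find its largest possible order on both sides. We work with the set of all ground states, so no definition of a macroscopic state is needed. The graph is arbitrary and only the field is random. In particular, we make no claim about the Erdős–Rényi ensemble of Ref. [2].

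We begin with the model. Spins take values in a set $D$ of size $q\ge2$. Let $\Gamma$ be a finite set of interactions, each a function from some power of $D$ to $\mathbb Z\cup\{+\infty\}$. A *$\Gamma$-system* on $N$ vertices is an energy function
$$
H(\sigma)=\sum_\alpha\phi_\alpha(\sigma_{\partial\alpha})+\sum_{i=1}^N f_i(\sigma_i),\qquad \min H<\infty. \tag{1}
$$
Here $\phi_\alpha\in\Gamma$, each $\partial\alpha$ is a tuple of vertices, and the fields $f_i:D\to\mathbb Z$ are arbitrary. Terms may be repeated, as may vertices within a tuple. The degree of a vertex counts its interaction terms with repetition, so bounded degree also means bounded coupling strength.

A tuple of distinct vertices $(i_1,\dots,i_k)$ is *frustrated* if there are values $a_1,\dots,a_k$ such that each $\sigma_{i_l}=a_l$ holds in some ground state, but no ground state satisfies all of them. Let $R_k$ be the number of frustrated ordered $k$-tuples divided by $N^k$. If $s_i$ vertices form a frustrated pair with $i$, then
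$$R:=R_2=N^{-2}\sum_i s_i.$$
For two-valued spins, $s_i$ counts the other unfrozen vertices that can be frozen by fixing $\sigma_i$. Thus $R$ stays positive when a positive fraction of vertices have $s_i$ of order $N$. It is a two-point version of the order parameter of Ref. [2].

The random field consists of unit penalties:
$$
h(\sigma)=\sum_{e=(i,S)}\xi_e\,\mathbf 1[\sigma_i\in S]. \tag{2}
$$
The set $S$ runs over the nonempty proper subsets of $D$, and the $\xi_e$ are independent Poisson variables of mean $\lambda$. Define
$$\rho(N,\lambda)=\sup_H\ \mathbb E\,R(H+h),$$
where the supremum is over $\Gamma$-systems on $N$ vertices.

Call a relation $P\subseteq D^k$ *realizable* if it is the set of values taken by some $k$ distinct vertices in the ground states of some $\Gamma$-system. That system, shifted to have minimum zero, is a *gadget* for $P$, and its other vertices are *internal*. A *cover edge* is a relation $\{(a,a),(a,b),(b,a)\}$ with $a\ne b$. Reading $a$ as "covered" gives the vertex cover constraint.

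**Theorem 1.** *For every $\Gamma$ there are constants $c,C,\theta_0>0$ such that the following holds whenever $0<\lambda\le1$ and $\lambda N\ge\theta_0$.*

**(i)** *If every realizable binary relation is a Cartesian product, then $\rho=0$.*

**(ii)** *If some realizable binary relation is not a product, but no cover edge is realizable, then*
$$c\,(\lambda N)^{-1/2}\le\rho\le q^3(\lambda N)^{-1/2}.$$

**(iii)** *If a cover edge is realizable, then $\rho\ge c$. This bound is achieved by systems whose degrees and fields $|f_i|$ are at most $C$.*

*Finding a ground state of a $\Gamma$-system takes polynomial time in cases (i) and (ii), and is NP-hard in case (iii). In cases (i) and (ii), every $\Gamma$-system also satisfies, for all $k\ge2$, all $N$ and all $\lambda>0$,*
$$
\mathbb E\,R_k(H+h)\le\binom k2\frac{q^3}{\sqrt{\lambda N}}. \tag{3}
$$

The estimates are unconditional. If $\mathrm P\ne\mathrm{NP}$, they say that $\Gamma$ is NP-hard exactly when it can sustain long range frustration in the field (2). The second theorem limits what can be inferred about particular systems. It uses the interaction of the vertex cover Hamiltonian in Ref. [2].

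**Theorem 2.** *Let $D=\{0,1\}$ and let $\Gamma$ consist of $\phi(x,y)=xy$. Fix $0<\lambda\le1$ and an integer $r\ge1$. There are $\delta,C>0$ such that, for every large $N$, some $\Gamma$-system on $N$ vertices has degrees and fields bounded by $C$, has at most $CN^{1/r}$ vertices in each 2-connected component, and satisfies $\mathbb E R(H+h)\ge\delta$. A ground state of $H+h$ can be found with $\exp(O(N^{1/r}))$ arithmetic operations.*

The proofs use three standard facts about Poisson variables. Write $\nabla_eX$ for the change in $X$ when $\xi_e$ is increased by one. Integration by parts and the Poincaré inequality read [13]
$$
\lambda\,\mathbb E\nabla_eX=\operatorname{Cov}(X,\xi_e),\qquad
\operatorname{Var}X\le\lambda\sum_e\mathbb E(\nabla_eX)^2. \tag{4}
$$
Also, a Poisson variable of mean $m$ takes no value with probability above $m^{-1/2}$. Until the proof of Theorem 2, $c$ and $C$ denote positive constants that depend only on $\Gamma$ and may change from line to line.

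We also need a rule for combining gadgets. An *extended system* is a $\Gamma$-system together with hard constraints that confine certain tuples to realizable relations, such that the minimum energy is still finite. Projections of its ground states are again realizable. To see this, replace each added constraint by $K$ times its gadget, on fresh internal vertices, with $K$ larger than the spread of the finite values of the remaining energy. In particular, we may confine any spin to a nonempty subset of $D$.

Consider first the interactions that cannot realize a cover edge. The next lemma collects the structure we need. Its gadget arguments are of the kind used in Refs. [8,9], and the use of suitably ordered spin values goes back to Ref. [14].

**Lemma 1.** *Suppose that no cover edge is realizable.*

*(a) Let $P$ be the set of values taken by $k\ge2$ distinct vertices in the finite-energy configurations of an extended system. If $t\in D^k$ agrees on every two coordinates with some member of $P$, then $t\in P$.*

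*(b) Fix a $\Gamma$-system $H$, vertices $i\ne j$ and values $b\ne b'$. For additional integer fields $f$, let $M_f(x,y)$ be the minimum of $H+f$ subject to $(\sigma_i,\sigma_j)=(x,y)$. Let $D'$ consist of the $a$ for which $M_f(a,b)$ or $M_f(a,b')$ is finite. There is one linear order on $D'$ in which*
$$d_f(a)=M_f(a,b')-M_f(a,b)$$
*is non-increasing for every $f$.*

*Proof.* (a) Suppose $t\notin P$, and take a minimal set $I$ of coordinates on which $t$ agrees with no member of $P$. Then $|I|\ge3$, say $1,2,3\in I$. Fix the other coordinates in $I$ to their values in $t$.

By minimality, for each $l=1,2,3$ there is $t_l'\ne t_l$ such that replacing only $t_l$ by $t'_l$ gives a pattern on $I$ of finite energy. Confine coordinate $l$ to $\{t_l,t_l'\}$ and encode these values by $x_l=0,1$. The least energy $g(x_1,x_2,x_3)$ is infinite at $000$ and finite at the unit vectors $\mathbf e_l$. Add the fields $(w-g(\mathbf e_l))x_l$. For large $w$ the minimizers are exactly the unit vectors, so $x_1+x_2+x_3=1$ is realizable.

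Now impose three copies of this relation,
$$x_1+x_2+x_3=1,\qquad 0+x_2+y_3=1,\qquad y_1+0+y_3=1.$$
The pair $(x_1,y_1)$ ranges over $00,01,10$. Both entries encode $\{t_1,t_1'\}$, so this is a cover edge, a contradiction.

(b) Which entries of $M_f$ are finite does not depend on $f$. Put the values with $d_f=+\infty$ first and those with $d_f=-\infty$ last. Among the rest, suppose that
$$d_f(a)>d_f(a')\quad\text{and}\quad d_{f'}(a)<d_{f'}(a').$$
Confine $(\sigma_i,\sigma_j)$ to the rectangle $\{a,a'\}\times\{b,b'\}$. Fields on $i$ and $j$ can equalize any three of its four energies without changing $d(a)-d(a')$. Starting from $f$, we thereby realize the rectangle without $(a,b')$. Starting from $f'$, we realize it without $(a,b)$. Let these two relations share their second vertex. Their first vertices then take all pairs in $\{a,a'\}^2$ except $(a,a)$, which is again a cover edge.

So no two values are ordered in opposite ways. For each pair of remaining values that some $d_f$ distinguishes, choose one such $f$. Ordering by decreasing sum of the chosen functions $d_f$ proves the claim. ∎

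We now prove the upper bounds. The combination of monotonicity with integration by parts comes from the random field Ising model [7]. Lemma 1 supplies the monotonicity here, with a separate order for each pair of vertices.

Fix a vertex $j$, a value $a$, and two values $b\ne b'$ that $\sigma_j$ can take at finite energy. Let $F_b$ be the minimum of $H+h$ subject to $\sigma_j=b$, and set
$$m=F_{b'}-F_b,\qquad X=\mathbf 1[m\ge1].$$
For $i\ne j$, let $E_i$ be the event that, among the ground states, $(\sigma_i,\sigma_j)=(a,b)$ occurs and $\sigma_j=b'$ occurs, but $(a,b')$ does not. Discard the $i$ for which $E_i$ is impossible. For the others, let $S_i$ be the set of values strictly after $a$ in the order of Lemma 1(b), and put $e_i=(i,S_i)$. The set $S_i$ does not depend on $h$. We claim that
$$
\nabla_{e_i}X\ge\mathbf 1_{E_i}. \tag{5}
$$

The penalty $e_i$ raises each of $F_b,F_{b'}$ by zero or one. If it lowered $m$, then all values of $\sigma_i$ that are optimal for $b$ would lie in $S_i$, while some value $y\notin S_i$ would be optimal for $b'$. Taking $x\in S_i$ optimal for $b$ gives $d_h(y)<m\le d_h(x)$. This contradicts the order, so $\nabla_{e_i}X\ge0$.

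On $E_i$ we have $m=0$ and $d_h(a)>0$. Every $y$ that is optimal for $b'$ has $d_h(y)\le0$ and hence lies in $S_i$. In particular $S_i$ is nonempty, and it is proper because it omits $a$. The penalty raises $F_{b'}$ and leaves $F_b$ unchanged, which proves (5).

By (4) and the Cauchy–Schwarz inequality,
$$
\sum_i\mathbb P(E_i)\le\frac1\lambda\operatorname{Cov}\Big(X,\sum_i\xi_{e_i}\Big)\le\frac12\sqrt{\frac N\lambda}.
$$
Every frustrated pair $(i,j)$ gives such an event for some $a,b,b'$. Hence $\mathbb Es_j\le q^3\sqrt{N/\lambda}$ for every vertex $j$. By Lemma 1(a), applied to a projection of the ground states, every frustrated tuple contains a frustrated pair. Thus $R_k\le\binom k2R$, and (3) follows.

For the polynomial algorithm we use Lemma 2.9 and Theorem 3.3 of Ref. [9], which imply the following. Suppose that a majority operation preserves the finite-energy set of every interaction in a finite set, and the set of minimizers of every system built from that set. Then the $(2,3)$ Sherali–Adams linear program gives the exact minimum of every such system. Here a majority operation is a map $D^3\to D$ that returns the repeated entry whenever there is one, and it acts on tuples coordinate by coordinate.

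The argument of Baker and Pixley [15] produces this operation. Take one vertex for each triple in $D^3$, so that a configuration is a ternary operation. Finitely many constraints express that it preserves all relations $P$ of Lemma 1(a), since there are only finitely many operations to exclude. The three coordinate projections satisfy these constraints. On any two triples with repeated entries, one of the projections returns both majority values. Lemma 1(a) therefore gives a majority operation satisfying all the constraints.

The quoted result now applies to $\Gamma$ together with the unit penalties, which generate all integer fields up to constants. Fixing spins one at a time yields a ground state.

In case (i) no pair is ever frustrated. For the lower bound in case (ii), take a realizable relation that contains $(a,b)$ and $(a',b')$ but not $(a,b')$. Confine it to this rectangle and add the field $\mathbf 1[\sigma_1=a']+\mathbf 1[\sigma_2=b]$. This realizes $\{(a,b),(a',b')\}$. Two copies sharing their second vertex realize equality on $\{a,a'\}$, which we rename $\{0,1\}$.

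Join at least $cN$ vertices into a chain with these equality gadgets, using at most $N$ vertices in all. Let $Y$ be the least random-field energy of the chain with all gadgets satisfied and common value 1, minus the same quantity for value 0. Since $|\nabla_eY|\le1$, Eq. (4) gives $\operatorname{Var}Y\le C\lambda N$. By Chebyshev's inequality, some integer $y$ has
$$\mathbb P(Y=y)\ge c(\lambda N)^{-1/2}.$$
Add the field $-y\mathbf 1[\sigma=1]$ at one chain vertex. Make the gadgets so strong that the chance of any being violated in a ground state is less than half this probability. When $Y=y$ and none is violated, all pairs of chain vertices are frustrated. This completes case (ii).

We turn to case (iii). Name the values of the cover edge $0$ and $1$, with $(1,1)$ forbidden. Placing it on the edges of a graph, with field $-\mathbf 1[\sigma=1]$ at each vertex, encodes maximum independent set. Gadget weights linear in the number of vertices suffice, so the problem is NP-hard.

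Moreover, every nonempty $P\subseteq\{0,1\}^k$ is realizable. A cover edge with field $-x-\bar x$ realizes $\bar x=1-x$. For each $p\in P$, add a vertex $y_p$, and join it by a cover edge to $x_l$ if $p_l=0$ and to $\bar x_l$ if $p_l=1$. Then $y_p=1$ is allowed exactly when $x=p$, so the field $-\sum_py_p$ realizes $P$.

We use these gadgets to build a spin glass from an error-correcting code, an idea due to Sourlas [16]. There are absolute constants $\gamma\in(0,1)$ and $\Delta$ with the following property. For every large even $n$, some matrix $A$ over $\mathbb F_2$ has $n$ columns, $n/2$ rows and at most $\Delta$ ones in each row and column, and satisfies
$$
|Ax|\ge|x|\quad\text{whenever }|x|\le\gamma n. \tag{6}
$$
Here $|\cdot|$ is Hamming weight. This is the unique-neighbor expansion of random biregular graphs [17].

To prepare for Theorem 2 we include a parameter $B\ge1$. Put
$$\mu=C_1B^2,\qquad L=\lceil\mu/\lambda\rceil,\qquad \eta=\min(\gamma/4,\mu^{-2}),$$
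where $C_1$ is a large constant depending on $\Gamma$. Then $\mu\le\lambda L\le2\mu$.

For each column of $A$, make a *chain* of $2L$ main vertices, with consecutive ones joined by a gadget for equality on $\{0,1\}$. The internal vertices of these gadgets belong to the chain. Its first main vertex is its *head*. For each row of $A$, attach an even-parity gadget to the corresponding heads. Multiply all gadgets by an integer $K$, chosen below in terms of $\Gamma$ and $B$ only. The system has at most $CnL$ vertices.

A gadget is *broken* if its energy is positive. A chain is *intact* if none of its gadgets is broken, in which case its main vertices share a value $x\in\{0,1\}$. Put a field $\beta\mathbf 1[\sigma=1]$ on every head. Let $g_i(x)$ be the least energy, from this field and from $h$, of chain $i$ when it is intact with value $x$. The variables $Y_i=g_i(1)-g_i(0)$ are independent and identically distributed. Choose the integer $\beta$ to center them as well as possible. Then $|\beta|\le C\mu$, and
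$$
|\mathbb EY_i|\le\tfrac12,\qquad \operatorname{Var}Y_i\le C\mu,\qquad \mathbb E|Y_i|\ge\sqrt\mu/16. \tag{7}
$$
The variance bound follows from (4). For the last bound, note that $Y_i$ is the Poisson number of penalties $\mathbf 1[\sigma=1]$ on the main vertices, plus an independent variable. Its atoms are at most $\mu^{-1/2}$, so $\mathbb P(|Y_i|<\sqrt\mu/8)\le1/2$ when $\mu\ge16$.

**Lemma 2.** *Add any fixed integer fields with values in $[-B,B]$ to the heads. For even $n\ge C\mu$, the expected number of frustrated pairs is at least $c(nL)^2/\mu$. The expected number of frustrated pairs of heads is at least $cn^2/\mu$.*

The idea is that the ground states usually lie in a single valley of the energy landscape. The choice of valley is strongly correlated with the field, so single penalties must often affect it. A unit penalty can change the valley only by passing through a tie, and resolving a tie freezes many spins at once.

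*Proof.* We first define the valleys. Let $T=\sum_e\xi_e$ and $\theta=\mathbb ET$, so that $\mu n\le\theta\le C\mu n$. Suppose $T\le2\theta$. Comparison with a configuration that has all chains equal to 0 and no broken gadget shows that every ground state breaks at most $C\mu n/K$ gadgets. Choose $K$ so that this is at most $\eta n$.

For a configuration $\sigma$, let $x(\sigma)\in\mathbb F_2^n$ indicate which heads equal 1. When $T\le2\theta$, every ground state has $x(\sigma)$ in
$$\mathcal A=\{x:|Ax|\le\eta n\}.$$
By (6), two words of $\mathcal A$ are at distance at most $2\eta n$ or more than $\gamma n$. Since $4\eta\le\gamma$, the first alternative is an equivalence relation. This clustering of approximate codewords is standard (see, e.g., [18]). Call the classes *valleys*, and fix a representative of each. None of these choices depends on $h$.

Call the first $L$ main vertices of each chain *observed*. Let $u$ be the fraction of the $nL$ observed vertices that take both values 0 and 1 among the ground states. If $T\le2\theta$ and two ground states lie in different valleys, then more than $(\gamma-2\eta)n$ chains are intact in both and have opposite values. In that case $u>\gamma/2$.

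On average $u$ is small, by the argument of the isolation lemma [19]. The part of a chain beyond an observed vertex $v$ meets the rest of the system only at $v$. Except with probability $C\mu/K$, it carries fewer than $K$ penalties, and then it is optimal to keep it intact whenever $\sigma_v\in\{0,1\}$. With this part intact, the difference between the optimal energies for $\sigma_v=1$ and $\sigma_v=0$ is a Poisson variable of mean at least $\mu$, plus an independent term. It must vanish for $v$ to take both values. Hence, for large $C_1$ and $K$,
$$\mathbb Eu\le\mu^{-1/2}+C\mu/K\le\gamma/4.$$

Define
$$
\psi=(\gamma/2-u)_+\,\mathbf 1[T\le2\theta],\qquad \Phi_i=\psi\,(z_i-\tfrac12). \tag{8}
$$
When $\psi>0$, all ground states lie in one valley, and $z$ denotes its representative. When $\psi=0$, we set $\Phi_i=0$. Since $\mathbb P(T>2\theta)\le1/\theta$, we have $\mathbb E\psi\ge\gamma/8$.

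Next we show that the valley is correlated with the field. The kernel of $A$ has dimension at least $n/2$, so there is a set $J$ of $n/2$ coordinates that can be prescribed freely in it. Extend the values $y_i=\mathbf 1[Y_i<0]$, $i\in J$, to a word $y\in\ker A$ by a fixed rule. This word is independent of the $Y_i$ outside $J$. By (7),
$$
\sum_iY_i(y_i-\tfrac12)\le-\frac{\sqrt\mu\,n}{64}+n+V, \tag{9}
$$
where
$$V=-\tfrac12\sum_{i\in J}\big(|Y_i|-\mathbb E|Y_i|\big)+\sum_{i\notin J}(Y_i-\mathbb EY_i)(y_i-\tfrac12)$$
satisfies $\mathbb EV^2\le C\mu n$.

Let $T_0$ count the penalties on internal vertices of parity gadgets, so that $\mathbb ET_0\le Cn$. The word $y$ gives a configuration with no broken gadget and with energy at most
$$\sum_ig_i(y_i)+T_0+Bn.$$

Let $W_i$ be $|\beta|$ plus the number of penalties on chain $i$, so that $\mathbb EW_i^2\le C\mu^2$. If $\psi>0$, then in any ground state, chain $i$ is intact with value $z_i$ for all but $3\eta n$ indices $i$. An exceptional chain has energy at least $g_i(z_i)-W_i$, not counting the added head field. The ground-state energy is therefore at least
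$$\sum_ig_i(z_i)-Bn-\Big(3\eta n\sum_iW_i^2\Big)^{1/2}.$$

Compare these two energy bounds, insert (9), multiply by $\psi$ and average. This gives
$$
\sum_i\mathbb E[Y_i\Phi_i]\le-\frac{\gamma\sqrt\mu\,n}{512}+Cn\Big(B+\sqrt{\mu/n}+\mu\sqrt\eta\Big).
$$
The last bracket is at most $3B$, and $|\mathbb EY_i\,\mathbb E\Phi_i|\le1$. The constant $C$ here does not depend on $C_1$. For large $C_1$ we conclude that
$$
\sum_i\operatorname{Cov}(Y_i,\Phi_i)\le-c\sqrt\mu\,n. \tag{10}
$$

It remains to convert (10) into frustration. Let $\mathcal E_i$ be the set of labels $e=(v,S)$ with $v$ in chain $i$, and let $\mathcal E=\bigcup_i\mathcal E_i$. The variable $Y_i$ depends only on the counts in $\mathcal E_i$. Apply (4) to the conditional expectation of $\Phi_i$ given these counts. With (7), this yields
$$\operatorname{Cov}(Y_i,\Phi_i)^2\le C\mu\lambda\sum_{e\in\mathcal E_i}\mathbb E(\nabla_e\Phi_i)^2.$$
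By (10) and the Cauchy–Schwarz inequality,
$$
\lambda\sum_i\sum_{e\in\mathcal E_i}\mathbb E(\nabla_e\Phi_i)^2\ge cn. \tag{11}
$$

Because energies are integers, adding one penalty $e=(v,S)$ has only two possible effects. If some ground state has $\sigma_v\notin S$, the new ground states are exactly the old ones with this property. Otherwise the minimum rises by one and all old ground states remain. In both cases the old and new systems share a ground state. They therefore have the same valley whenever both have $\psi>0$, and so
$$
|\nabla_e\Phi_i|\le|\nabla_e\psi|\le|\nabla_eu|+\mathbf 1\big[T=\lfloor2\theta\rfloor\big].
$$
Since $|\nabla_e\Phi_i|\le1$, Eq. (11) gives
$$\lambda\sum_{e\in\mathcal E}\mathbb E|\nabla_eu|\ge cn-\sqrt\theta.$$
On the other hand, (4) gives
$$\lambda\sum_{e\in\mathcal E}\mathbb E\nabla_eu=\operatorname{Cov}\Big(u,\sum_{e\in\mathcal E}\xi_e\Big)\le\sqrt\theta.$$
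Subtract, and use $\theta\le C\mu n$. For $n\ge C\mu$, the negative parts $(\nabla_eu)_-=\max(-\nabla_eu,0)$ satisfy
$$
\lambda\sum_{e\in\mathcal E}\mathbb E(\nabla_eu)_-\ge cn. \tag{12}
$$

Suppose that a vertex $j\ne v$ loses one of its ground-state values when $e=(v,S)$ is added. Before the addition, some value outside $S$ occurred at $v$, but never together with the lost value at $j$. So $(v,j)$ was frustrated, and
$$nL(\nabla_eu)_-\le1+s_v.$$
By (12), $\sum_v\mathbb E(1+s_v)\ge cn^2L/\lambda\ge c(nL)^2/\mu$. The terms 1 contribute at most $CnL$, which proves the first assertion.

If $v$ and $j$ lie in different chains, then their heads are frustrated too. Indeed, each chain is attached only at its head, so its configuration can be exchanged between ground states that agree there. Let $s_i^*$ count the heads frustrated with head $i$. Then $n(\nabla_eu)_-\le1+s_i^*$ for $e\in\mathcal E_i$. Since $\lambda|\mathcal E_i|\le C\mu$, Eq. (12) gives $\sum_i\mathbb E(1+s_i^*)\ge cn^2/\mu$, and the second assertion follows. ∎

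To finish Theorem 1, take $B=1$ and no added head fields. Choose an even $n$ of order $N/L$ so that the construction has at most $N$ vertices, and pad it with isolated vertices. The condition $n\ge C\mu$ holds once $\lambda N\ge\theta_0$. Lemma 2 gives $\mathbb ER\ge c$. The degrees and fields are bounded in terms of $\Gamma$ alone, because $\mu$, $K$ and $\beta$ are. ∎

We prove Theorem 2 by induction on $r$, using frustrated systems as parts of a larger one. Constants may now depend on $r$ and $\lambda$. The interaction $xy$ realizes a cover edge, so Theorem 1(iii) gives the case $r=1$.

Let $H'$ be the system for $r$ on $N'$ vertices, with $\mathbb ER\ge\delta$. Some vertex $o$ has $\mathbb Es_o\ge\delta N'$. For $a\in\{0,1\}$, let $U_a$ consist of the vertices $v\ne o$ having a value that occurs in some optimal configuration given $\sigma_o=a$, but in none given $\sigma_o=1-a$. These sets do not depend on the field at $o$, and $s_o\le|U_0|+|U_1|$. Hence, for one value of $a$,
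$$
\mathbb P\big(|U_a|\ge\delta N'/4\big)\ge\delta/4. \tag{13}
$$
Exchanging 0 and 1 everywhere turns $xy$ into $xy-x-y+1$ and preserves the law of $h$. This gives a mirror system, again with bounded degrees and fields, that satisfies (13) for the other value of $a$.

Attach $t$ copies of each of these two systems to every head of the construction in Lemma 2, identifying $o$ with the head. Condition on the random fields at the other vertices of the copies. Minimizing over those vertices leaves an integer field on each head. Since $o$ has bounded degree and field, this is bounded, up to an additive constant, by $B=Ct$. We build the outer construction with this $B$. By Lemma 2, the expected number of frustrated pairs of heads is at least $cn^2/t^2$, with $c$ independent of $t$.

Call a head *good* if, for each $a$, it carries a copy with $|U_a|\ge\delta N'/4$. By (13), the expected number of pairs containing a head that is not good is at most $4(1-\delta/4)^tn^2$. Fix $t$ so large that this is below $cn^2/(2t^2)$. The expected number of frustrated pairs of good heads is then of order $n^2$.

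Take such a pair, with forbidden combination $(a,b)$. Every vertex in a set $U_a$ at the first head has a ground-state value that forces this head to equal $a$. The same holds for $U_b$ at the second head. All pairs in $U_a\times U_b$ are therefore frustrated. The new system has $O(nN')$ vertices and, on average, at least $c(nN')^2$ frustrated pairs.

Choose $N'=\lfloor N^{r/(r+1)}\rfloor$ and $n$ of order $N^{1/(r+1)}$, and pad to $N$ vertices. Degrees and fields remain bounded. The copies are attached at cut vertices, so every 2-connected component has $O(N^{1/(r+1)})$ vertices. Enumerating the configurations of each component, from the leaves of the component tree inward, finds a ground state in the stated time. ∎

In summary, once all integer local fields are allowed, the largest frustration that survives the field (2) has only three possible orders. Every NP-hard set of interactions reaches order one at finite connectivity, unless $\mathrm P=\mathrm{NP}$. For the sets on the polynomial side, Eq. (3) proves the cavity assumption on unfrozen spins, for the full set of ground states and on every graph.

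The criterion does not reduce to the signs of the couplings. The Ising ferromagnet and the height interaction $|x-y|$ belong to case (ii), since their ground states are closed under coordinatewise minimum and maximum, and a cover edge is not. The ferromagnetic Potts interaction $\mathbf 1[x\ne y]$ with $q\ge3$ belongs to case (iii). To see this, confine the four vertices of a path to $\{1,2\},\{2,3\},\{3,1\},\{1,2\}$ and put a unit penalty on value 2 at the first vertex. The two ends then realize a cover edge.

The link with hardness does not pass to every family of systems. When $\lambda=(\ln N)/N$, the systems of Theorem 1(iii) have only $O(\ln N)$ heads. Enumerating their values and solving each chain and gadget separately takes polynomial time. At fixed $\lambda$, Theorem 2 gives time $\exp(O(N^\epsilon))$ for every $\epsilon>0$. Whether order-one frustration at fixed $\lambda$ can occur in a family solvable in polynomial time remains open.

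---

[1] M. Mézard and G. Parisi, J. Stat. Phys. **111**, 1 (2003).

[2] H. Zhou, Phys. Rev. Lett. **94**, 217203 (2005); arXiv:cond-mat/0411077, with erratum.

[3] J.-H. Zhao and H.-J. Zhou, arXiv:1404.6049.

[4] *Long-range frustration in minimal vertex cover problem on random graphs*, arXiv:2511.00559.

[5] F. Ricci-Tersenghi, Science **330**, 1639 (2010).

[6] F. Krzakala, F. Ricci-Tersenghi and L. Zdeborová, Phys. Rev. Lett. **104**, 207208 (2010).

[7] S. Chatterjee, Commun. Math. Phys. **337**, 93 (2015).

[8] V. Kolmogorov and S. Živný, J. ACM **60**, article 10 (2013), building on R. Takhanov, Proc. STACS (2010).

[9] J. Thapper and S. Živný, SIAM J. Comput. **46**, 1241 (2017); arXiv:1606.02577.

[10] P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou, SIAM J. Comput. **38**, 2330 (2009).

[11] J. Brown-Cohen and P. Raghavendra, Proc. ICALP (2016).

[12] C. Wang and Y. Yoshida, arXiv:2609.32357.

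[13] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017).

[14] D. A. Cohen, M. C. Cooper and P. G. Jeavons, Theor. Comput. Sci. **401**, 36 (2008).

[15] K. A. Baker and A. F. Pixley, Math. Z. **143**, 165 (1975).

[16] N. Sourlas, Nature **339**, 693 (1989).

[17] M. Sipser and D. A. Spielman, IEEE Trans. Inf. Theory **42**, 1710 (1996).

[18] A. Anshu, N. P. Breuckmann and C. Nirkhe, Proc. STOC (2023).

[19] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Combinatorica **7**, 105 (1987).
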